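# Lower Bounds for Stationarity Equations of Mathematical Programs with Equilibrium Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo, Lin and Ye wrote the Clarke, Mordukhovich and strong stationarity conditions of a mathematical program with equilibrium constraints as smooth equations with box constraints. We determine the cost of strengthening such equations. We consider systems that use the derivatives at the candidate point only through $r$ Lagrangian-type gradients. A system must retain all local minimizers of affinely constrained problems, and must reject every point with a linearized descent direction that opens at most $k$ of the $m$ complementarity pairs. For problems with at least $2m+2$ variables and $2^m$ inequality constraints, the least possible $r$ is exactly the least number of rows of a binary covering array of strength $k$ with $m$ columns. This number is $2$ for $k=1$, $\Theta(\log m)$ for fixed $k\ge2$, and $2^m$ for Bouligand stationarity. It is attained by smooth equations with box constraints. Up to a factor $3k$, the lower bound persists with $O(2^km)$ variables and constraints. For systems whose multiplier conditions are componentwise and piecewise convex, $r\ge2^k$ is necessary already with $O(m)$ variables and constraints. We also give sufficient conditions for a local error bound for the new equations.

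**Key Words.** Mathematical program with equilibrium constraints, Bouligand stationarity, constrained equation, covering array, lower bound, error bound.

**2020 Mathematics Subject Classification.** 90C33, 90C46, 90C60, 05B40.

## 1 Introduction

A mathematical program with equilibrium constraints (MPEC) has several inequivalent first order optimality conditions, among them Clarke (C-), Mordukhovich (M-) and strong (S-) stationarity; see [1–3]. Guo, Lin and Ye [4] eliminated the unknown index sets from these three conditions. They obtained smooth equations with box constraints, each containing one multiplier vector, and solved them by a Levenberg-Marquardt (LM) method. A discontinuous equation for M-stationarity was later given in [5]. None of these systems describes exactly the points without first order descent. Even for affine constraints, the S-system can miss the minimizer, and the C- and M-systems can be solved by points at which descent is possible.

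The absence of linearized descent directions is called Bouligand (B-) stationarity. Its classical dual description has one multiplier vector for each of up to $2^m$ branches, where $m$ is the number of complementarity pairs [1, 2]. Refined descriptions are given in [6, 7], and a method based on linear programs with complementarity constraints in [8]. Cheaper conditions that improve on M-stationarity are also known: those of Harder [9] use one multiplier vector, and the $\mathcal Q_M$-stationarity of Benko and Gfrerer [10] uses two. These works show what particular systems achieve. They leave open whether a better designed system, with more auxiliary variables and a few multiplier vectors, could achieve much more. We are not aware of an earlier lower bound of this kind.

In this paper, we measure the cost of a system by its *width*, the number of Lagrangian-type gradients through which it uses the derivatives at the candidate point. We ask it to retain the local minimizers of affinely constrained problems and to exclude descent directions that open at most $k$ pairs. In Section 3, we construct such a system from any binary covering array of strength $k$. In Section 4, we show that no system has smaller width when there are at least $2m+2$ variables and $2^m$ inequality constraints. No smoothness, convexity or computability is assumed of the competing system. We then give two bounds for smaller problems. One of them shows that componentwise, piecewise convex systems, which include those of [4], need width $2^m$ for B-stationarity already with $3m+1$ variables and $2m$ inequality constraints. In Section 5, we give conditions under which the LM method of [4] solves the new equations with local quadratic convergence.

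## 2 MPEC Stationarities

We study the problem

$$\min\ f(x)\quad\text{s.t.}\quad g(x)\le0,\ \ h(x)=0,\ \ 0\le G(x)\perp H(x)\ge0. \tag{1}$$

Here $x\in\mathbb R^n$, and $g,h,G,H$ have $p,q,m,m$ components, respectively. All functions have locally Lipschitzian second derivatives. Put $N:=p+q+2m$, $[m]:=\{1,\dots,m\}$ and

$$c:=(f,g,h,-G,-H):\mathbb R^n\to\mathbb R^{1+N}.$$

The components of $c$ are numbered from $0$ to $N$, and $\nabla c$ is the transposed Jacobian. Thus $\nabla c(x)y$ is the gradient of the Lagrangian when $y=(1,\lambda,\mu,u,v)$. We write $e_\iota$ for unit vectors, $\mathbf 1$ for the vector of ones, and $\circ$ for the componentwise product.

For a feasible point $x^*$, let $I_g^*$ be the set of active indices of $g$, and let

$$\mathcal I^*:=\{i\mid H_i(x^*)>0\},\quad \mathcal K^*:=\{i\mid G_i(x^*)>0\},\quad \mathcal J^*:=[m]\setminus(\mathcal I^*\cup\mathcal K^*).$$

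A *multiplier* at $x^*$ is a vector $y=(1,\lambda,\mu,u,v)$ such that

$$\nabla c(x^*)y=0,\quad \lambda\ge0,\quad \lambda^Tg(x^*)=0,\quad u\circ G(x^*)=v\circ H(x^*)=0. \tag{2}$$

The point is M-stationary iff some multiplier satisfies, for each $i\in\mathcal J^*$, either $u_iv_i=0$ or $u_i,v_i>0$. It is S-stationary iff some multiplier has $u_i,v_i\ge0$ on $\mathcal J^*$.

The linearized cone $\mathcal L(x^*)$ consists of all $d$ satisfying

$$\begin{gathered}\nabla g_i^Td\le0\ (i\in I_g^*),\quad \nabla h^Td=0,\quad \nabla G_i^Td=0\ (i\in\mathcal I^*),\quad \nabla H_i^Td=0\ (i\in\mathcal K^*),\\ 0\le\nabla G_i^Td\perp\nabla H_i^Td\ge0\ (i\in\mathcal J^*),\end{gathered}$$

with gradients taken at $x^*$. We say that $d$ *opens* the pair $i\in\mathcal J^*$ iff $(\nabla G_i^Td,\nabla H_i^Td)\ne0$.

**Definition 2.1.** Let $1\le k\le m$. A feasible point $x^*$ is *$B_k$-stationary* iff $\nabla f(x^*)^Td\ge0$ for every $d\in\mathcal L(x^*)$ that opens at most $k$ pairs. It is *B-stationary* iff it is $B_m$-stationary.

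The last notion is that of [2]. If the constraints are affine, short steps along any $d\in\mathcal L(x^*)$ are feasible, so every local minimizer is B-stationary.

A *$k$-pattern* is a pair $(S,b)$ with $S\subseteq[m]$, $|S|=k$ and $b\in\{0,1\}^S$. A multiplier *fits* $(S,b)$ iff, for all $i\in S\cap\mathcal J^*$,

$$u_i\ge0\ \text{ if } b_i=0,\qquad v_i\ge0\ \text{ if } b_i=1. \tag{3}$$

We identify $b\in\{0,1\}^m$ with the pattern $([m],b)$.

**Lemma 2.1.** *A feasible point is $B_k$-stationary iff every $k$-pattern is fitted by some multiplier.*

**Proof** Let $\mathcal L(S,b)$ be the set of $d\in\mathcal L(x^*)$ that open no pair outside $S$ and satisfy, for $i\in S\cap\mathcal J^*$, $\nabla H_i^Td=0$ if $b_i=0$ and $\nabla G_i^Td=0$ if $b_i=1$. These sets are convex polyhedral cones. Their union is the set of directions in $\mathcal L(x^*)$ opening at most $k$ pairs. By Farkas' lemma, $\nabla f(x^*)^Td\ge0$ on $\mathcal L(S,b)$ iff (2)–(3) is solvable. □

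**Example 2.1.** Consider the problem

$$\min\ -x_3-x_4\quad\text{s.t.}\quad x_1+x_2-x_3-x_4=0,\ \ 0\le x_1\perp x_3\ge0,\ \ 0\le x_2\perp x_4\ge0.$$

The multipliers at the origin are given by $u_1=u_2=\mu$ and $v_1=v_2=-1-\mu$. The values $\mu=0$ and $\mu=-1$ fit $(0,0)$ and $(1,1)$, so the origin is $B_1$-stationary. Either value shows that it is M-stationary. No multiplier fits $(0,1)$, and $(1,0,0,1)$ is a feasible descent direction opening two pairs.

The next lemma is in substance due to Harder [9]; see also [10]. We include a short fixed point proof.

**Lemma 2.2.** *If $x^*$ is B-stationary, then every $b\in\{0,1\}^m$ is fitted by a multiplier with $u\circ v\ge0$.*

**Proof** Exchanging $G_i$ and $H_i$ where necessary, we may assume $b=0$. For each $\beta\in\{0,1\}^m$, choose a multiplier $y^\beta$ fitting $\beta$. For $t\in[0,1]^m$, the convex combination

$$y(t):=\sum_\beta\ \prod_{i:\beta_i=1}t_i\prod_{i:\beta_i=0}(1-t_i)\ y^\beta$$

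is a multiplier. For $i\in\mathcal J^*$, we have $u_i(t)\ge0$ if $t_i=0$, and $v_i(t)\ge0$ if $t_i=1$.

By Brouwer's theorem, some $t$ equals the projection of $t+u(t)$ onto $[0,1]^m$. Let $i\in\mathcal J^*$. If $u_i(t)<0$, then $t_i=0$, which is impossible. If $u_i(t)>0$, then $t_i=1$, and hence $v_i(t)\ge0$. For $i\notin\mathcal J^*$, (2) gives $u_i(t)v_i(t)=0$. □

## 3 Reformulations by Covering Arrays

Vectors $b^1,\dots,b^r\in\{0,1\}^m$ form a *covering array of strength $k$* iff, for every $k$-pattern $(S,b)$, some $b^j$ agrees with $b$ on $S$. The least such $r$ is denoted by $\mathrm{CAN}(k,m)$; see [11] for constructions and bounds. Clearly $\mathrm{CAN}(1,m)=2$ and $\mathrm{CAN}(m,m)=2^m$. By [12, 13], for $m\ge2$,

$$\mathrm{CAN}(2,m)=\min\Big\{r\ \Big|\ \tbinom{r-1}{\lceil r/2\rceil}\ge m\Big\}. \tag{4}$$

For $r$ random vectors, the expected number of uncovered patterns is at most $2^k\binom mk\exp(-r/2^k)$. Since $\binom mk\le(m-k+1)^k$, this gives the standard estimate

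$$\mathrm{CAN}(k,m)\le k\,2^k\ln\big(2(m-k+1)\big)+1. \tag{5}$$

Fix a covering array $b^1,\dots,b^r$ of strength $k$. The unknown $w$ consists of $x$, slack vectors $z_1,\dots,z_4$, a scalar $\zeta$, and blocks $(\lambda^j,\mu^j,u^j,v^j,s^j)$ for $j=1,\dots,r$. With $y^j:=(1,\lambda^j,\mu^j,u^j,v^j)$, define

$$F_0(w):=\begin{pmatrix}z_1+g(x)\\ h(x)\\ z_2-G(x)\\ z_3-H(x)\\ z_2^Tz_3\\ z_4-u^1\circ v^1\end{pmatrix},\qquad F_j(w):=\begin{pmatrix}\nabla c(x)y^j\\ (\lambda^j)^Tz_1\\ u^j\circ z_2\\ v^j\circ z_3\\ s^j-(\mathbf 1-b^j)\circ(u^j+\zeta z_3)-b^j\circ(v^j+\zeta z_2)\end{pmatrix}.$$

We consider the constrained equation

$$F(w):=(F_0,\dots,F_r)(w)=0,\qquad w\in W:=\{w\mid z_1,\dots,z_4\ge0;\ \lambda^j,s^j\ge0\ (1\le j\le r)\}. \tag{6}$$

It contains no unknown index set. The use of $\zeta$ is taken from [4, Theorem 3.1].

**Theorem 3.1.** (i) *If $w$ solves (6), then its component $x$ is feasible, M-stationary and $B_k$-stationary.*

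(ii) *Every B-stationary point is the $x$-component of a solution of (6).*

**Proof** (i) The equation $F_0(w)=0$ and the bounds give feasibility. The first four lines of $F_j$ show that $y^j$ is a multiplier. On biactive indices $z_2$ and $z_3$ vanish, so $s^j\ge0$ implies that $y^j$ fits $b^j$. Hence every $k$-pattern is fitted by some $y^j$, and Lemma 2.1 applies.

For a biactive index $i$, one of $u_i^1,v_i^1$ is nonnegative, and so is their product. Thus either the product is zero or both numbers are positive. This is M-stationarity.

(ii) Choose $y^j$ fitting $b^j$ by Lemma 2.1, and use Lemma 2.2 for $j=1$. Define the slack vectors by the equations. Only $s^j\ge0$ remains to be checked.

If $b_i^j=0$, then $s_i^j=u_i^j+\zeta H_i(x^*)$. This is nonnegative for $i\in\mathcal J^*$, zero for $i\in\mathcal K^*$, and positive for $i\in\mathcal I^*$ once $\zeta$ is large. The case $b_i^j=1$ is symmetric. □

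For $k=1$, we may take two complementary vectors, and (6) becomes a form of the $\mathcal Q_M$-stationarity of [10]. For $k=m$, it describes B-stationarity exactly.

## 4 Lower Bounds for Reformulations

Throughout this section, the sizes $n,p,q,m$ are fixed, $q\ge0$ is arbitrary, and $1\le k\le m$.

**Definition 4.1.** A *system of width $r$* is an arbitrary set

$$K\subseteq\mathbb R^n\times\mathbb R^{1+N}\times\mathbb R^{(1+N)\times r}\times\mathbb R^{n\times r}.$$

It *accepts* a feasible point $x$ of problem (1) iff $(x,c(x),Y,\nabla c(x)Y)\in K$ for some $Y$. It is *$k$-valid* iff, for all problems of the given sizes,

(V1) it accepts every local minimizer whenever the constraints are affine;

(V2) every point that it accepts is $B_k$-stationary.

Consider any constrained equation that uses the problem data only through $c(x)$ and $r$ products $\nabla c(x)y^j$. The $y^j$ may be unknowns, or arbitrary functions of the unknowns, of $c(x)$ and of earlier products. Projecting out the auxiliary variables gives a system of width $r$. In particular, the equations of [4, 5] have width one, and (6) is $k$-valid of width $r$. Definition 4.1 does not require the columns of $Y$ to be multipliers or the products to vanish.

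We shall use (V1) and (V2) only for the problems $P(A)$ with data

$$c(x)=A^Tx+\tfrac12\|x\|^2e_0,\qquad A\in\mathbb R^{n\times(1+N)}.$$

They have strongly convex objectives and linear constraints, all active at the origin. For a pattern $\pi=(S,b)$, let $R_\pi\subseteq\{1,\dots,N\}$ consist of the positions of all components of $\lambda$ and, for each $i\in S$, the position of $u_i$ if $b_i=0$ or of $v_i$ if $b_i=1$. Then $y$ is a multiplier at the origin fitting $\pi$ iff

$$Ay=0,\qquad y_0=1,\qquad y_\iota\ge0\ \ (\iota\in R_\pi). \tag{7}$$

The first lemma shows that the matrix $Y$ must contain, in its range, a multiplier for every $k$-pattern.

**Lemma 4.1.** *Let $K$ satisfy (V2). Suppose that the last row of $A$ is zero and that $(0,0,Y,AY)\in K$. Then, for every $k$-pattern $\pi$, the range of $Y$ contains a solution of (7).*

**Proof** Let $V:=\operatorname{range}Y\cap\ker A$, and suppose that $V$ contains no solution of (7). Then $y_0\le0$ for all $y\in V$ with $y_\iota\ge0$ $(\iota\in R_\pi)$. By Farkas' lemma, there are $\omega_\iota\ge0$ such that

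$$z:=e_0+\sum_{\iota\in R_\pi}\omega_\iota e_\iota\ \in\ V^\perp=\ker Y^T+\operatorname{range}A^T.$$

Write $z=a+A^Td$ with $a^TY=0$. As the last row of $A$ is zero, we may take $d_n=1$.

Put $\tilde A:=A+e_na^T$. Since $\tilde AY=AY$, the system accepts the origin of $P(\tilde A)$. By (V2) and Lemma 2.1, some $y$ satisfies (7) with $\tilde A$ in place of $A$. But $\tilde A^Td=z$, so that

$$0=d^T\tilde Ay=z^Ty\ge1,$$

which is a contradiction. □

All our test problems come from one construction. Let $E\in\mathbb R^{n_0\times p_0}$ and $\kappa\in\mathbb R^{n_0}$. For $i\in[m]$, let $Z_i^0,Z_i^1$ be sets of column indices of $E$. Define

$$Q(S,b):=\{\lambda\in\mathbb R_+^{p_0}\mid E\lambda=\kappa,\ \ \lambda_\iota=0\text{ for all }\iota\in Z_i^{b_i},\ i\in S\}.$$

Assume $n\ge2m+n_0+1$ and $p\ge p_0$. Denote the first $2m+n_0$ coordinates of $x$ by $(\xi^0,\xi^1,t)\in\mathbb R^m\times\mathbb R^m\times\mathbb R^{n_0}$, and consider

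$$\begin{aligned}\min\quad&-\kappa^Tt+\tfrac12\|x\|^2\\ \text{s.t.}\quad&(E^Tt)_\iota\le\sum_{i:\,\iota\in Z_i^0}\xi_i^0+\sum_{i:\,\iota\in Z_i^1}\xi_i^1\ \ (1\le\iota\le p_0),\qquad 0\le\xi^0\perp\xi^1\ge0.\end{aligned} \tag{8}$$

The remaining components of $g$, and all components of $h$, are zero functions. Then (8) is a problem $P(A)$ in which the last row of $A$ is zero. By the *$\lambda$-part* of a vector $y$, we mean its $p_0$ components belonging to the inequalities indexed by $\iota$ in (8).

**Lemma 4.2.** *Suppose that $Q([m],b)\ne\emptyset$ for all $b\in\{0,1\}^m$.*

(i) *The origin is the unique global minimizer of (8).*

(ii) *If a multiplier at the origin fits $(S,b)$, then its $\lambda$-part lies in $Q(S,b)$.*

(iii) *If a $k$-valid system of width $r$ exists, then some linear subspace $U\subseteq\mathbb R^{p_0}$ of dimension at most $r$ meets $Q(S,b)$ for every $k$-pattern $(S,b)$.*

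**Proof** (i) Given a feasible $x$, choose $b$ with $\xi_i^{1-b_i}=0$ for all $i$, and take $\lambda\in Q([m],b)$. Then

$$\kappa^Tt=\lambda^TE^Tt\le\sum_i\xi_i^{b_i}\sum_{\iota\in Z_i^{b_i}}\lambda_\iota=0.$$

Hence $f(x)\ge\frac12\|x\|^2$.

(ii) The Lagrangian equation reads

$$E\lambda=\kappa,\qquad u_i=-\sum_{\iota\in Z_i^0}\lambda_\iota,\qquad v_i=-\sum_{\iota\in Z_i^1}\lambda_\iota. \tag{9}$$

Since $\lambda\ge0$, condition (3) forces $\lambda$ to vanish on $Z_i^{b_i}$ for $i\in S$.

(iii) By (i) and (V1), the origin is accepted with some matrix $Y$. Let $U$ be the set of $\lambda$-parts of the vectors in $\operatorname{range}Y$, and apply Lemma 4.1 and (ii). □

We can now prove the main result.

**Theorem 4.1.** *Let $n\ge2m+2$ and $p\ge2^m$. The least width of a $k$-valid system is $\mathrm{CAN}(k,m)$. It is attained by (6) with a smallest covering array.*

**Proof** Attainment follows from Theorem 3.1. For the lower bound, index the columns of $E$ by $\beta\in\{0,1\}^m$, and take

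$$E:=\mathbf 1^T,\qquad\kappa:=1,\qquad Z_i^a:=\{\beta\mid\beta_i\ne a\}\quad(a=0,1).$$

Problem (8) is then

$$\min\ -t+\tfrac12\|x\|^2\quad\text{s.t.}\quad t\le\sum_{i=1}^m\min\{\xi_i^0,\xi_i^1\},\ \ 0\le\xi^0\perp\xi^1\ge0, \tag{10}$$

with the first constraint written as $2^m$ linear inequalities. For $m=1$, this is a variant of a well-known example in [2]. The set $Q(S,b)$ consists of the probability vectors supported on those $\beta$ that agree with $b$ on $S$. It is nonempty for every pattern.

Suppose that a $k$-valid system of width $r$ exists, and let $U$ be given by Lemma 4.2. The coordinate functionals $\lambda\mapsto\lambda_\beta$ span the dual space of $U$. Choose a basis among them, indexed by $\mathcal B\subseteq\{0,1\}^m$. Then $|\mathcal B|=\dim U\le r$.

Let $(S,b)$ be a $k$-pattern and let $\lambda\in U\cap Q(S,b)$. Since $\lambda\ne0$, there is $\beta\in\mathcal B$ with $\lambda_\beta\ne0$. This $\beta$ agrees with $b$ on $S$. Therefore $\mathcal B$ is a covering array of strength $k$, and $r\ge\mathrm{CAN}(k,m)$. □

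For the sizes in Theorem 4.1, no system of width one is $1$-valid, and the width two of [10] is optimal for $k=1$. No width independent of $m$ suffices for $k=2$. For instance, (4) gives the least width $14$ when $m=1000$. By (4) and (5), the least width is $\Theta(\log m)$ for each fixed $k\ge2$.

**Remark 4.1.** The bound remains true if the system may also use all second and higher derivatives, since these are the same for all $P(A)$. It also survives $r'$ additional directional derivatives $\nabla c(x)^Td^j$, provided that $n\ge2m+2+r'$. In that case the last $r'+1$ rows of $A$ vanish. In Lemma 4.1, replace $e_n$ by a unit vector $e$ supported on these coordinates and orthogonal to all $d^j$, and normalize $d$ by $e^Td=1$.

Problem (10) has exponentially many constraints even when $k$ is small. The next result removes this feature at the cost of a factor $3k$. Its last step is the volume argument of Danzer and Grünbaum [14].

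**Theorem 4.2.** *Let $k\ge2$ and $m':=m-k+2$. Suppose that $p\ge2^{k-1}m'$ and $n\ge2m+2^{k-2}m'+1$. Then every $k$-valid system has width*

$$r\ \ge\ 2^{k-2}(\log_2m'+2)\ \ge\ \frac{\mathrm{CAN}(k,m)}{3k}.$$

**Proof** Use variables $\lambda_{\beta,i,a}$ with $\beta\in\{0,1\}^{k-2}$, $k-1\le i\le m$ and $a\in\{0,1\}$. Let $E\lambda=\kappa$ express that

$$\varrho_\beta:=\lambda_{\beta,i,0}+\lambda_{\beta,i,1}\ \text{ does not depend on } i,\qquad\sum_\beta\varrho_\beta=1.$$

This takes $2^{k-2}(m'-1)+1\le2^{k-2}m'$ equations. For $i\le k-2$, let $Z_i^a$ consist of all indices whose first entry $\beta$ has $\beta_i\ne a$. For $i\ge k-1$, let $Z_i^a$ consist of all indices $(\beta,i,1-a)$.

Given $b\in\{0,1\}^m$, put $\beta:=(b_1,\dots,b_{k-2})$, set $\lambda_{\beta,i,b_i}:=1$ for all $i\ge k-1$, and set the other entries to zero. This vector lies in $Q([m],b)$. Hence Lemma 4.2 gives a subspace $U$.

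Let $U_\beta$ consist of the vectors in $U$ supported on the indices with first entry $\beta$. These supports are disjoint, so

$$r\ge\sum_\beta\dim U_\beta. \tag{11}$$

Fix $\beta$. For distinct $i,j\ge k-1$ and $a,a'\in\{0,1\}$, consider the pattern $(\beta,a,a')$ on $\{1,\dots,k-2,i,j\}$. It yields a vector $\lambda(i,a;j,a')\in U_\beta$ with entries in $[0,1]$, with $\varrho_\beta=1$, and with $\lambda_{\beta,i,a}=\lambda_{\beta,j,a'}=1$. Differences of such vectors lie in the proper subspace

$$D:=\{\lambda\in U_\beta\mid\lambda_{\beta,i,0}+\lambda_{\beta,i,1}=0\text{ for all }i\}$$

of $U_\beta$. Give $D$ the maximum norm, and let $\psi_{i,a}$ be the functional $\lambda\mapsto\lambda_{\beta,i,a}$ on $D$. These $2m'$ functionals lie in the dual unit ball.

The vector $\lambda(i,a;j,1-a')-\lambda(i,1-a;j,a')$ has norm one. On it, $\psi_{i,a}$ equals $1$, while $\psi_{j,a'}$ and $\psi_{i,1-a}$ equal $-1$. Thus any two of the functionals are at distance two. The open unit balls around them are disjoint and lie in the ball of radius two. Comparing volumes gives $2m'\le2^{\dim D}$. Hence $\dim U_\beta\ge\log_2m'+2$, and (11) proves the first inequality.

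By (5), the ratio of $\mathrm{CAN}(k,m)$ to this lower bound is at most $4k\ln2+\frac13\le3k$. □

For $k=1$, a bound within the factor $3k$ is trivial. In general, a system of width $1+N$ can take $Y$ to be the identity matrix and read the whole Jacobian. So a lower bound exceeding $1+N$ requires a restriction on $K$. We use one that is satisfied by the reformulations in [4].

Divide the rows $1,\dots,N$ of $Y$ into *groups*: one row for each $g_i$, one for each $h_i$, and two for each pair $(G_i,H_i)$. A *cell* is the set of all $Y$ whose row $0$ is $\mathbf 1^T$ and whose groups lie in prescribed convex sets, one set for each group.

**Definition 4.2.** Suppose that all elements of $K$ have last component zero, and put $K(x,\bar c):=\{Y\mid(x,\bar c,Y,0)\in K\}$.

(1) The system is *separable* iff each $K(x,\bar c)$ is a countable union of cells.

(2) It is *separable with $\ell$ shared variables* iff each $K(x,\bar c)$ can be written as $\bigcup_{\zeta\in\mathbb R^\ell}K_\zeta$, where every $K_\zeta$ is a countable union of cells and $\{(\zeta,Y)\mid Y\in K_\zeta\}$ is semialgebraic.

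In a separable system, each group may have any number of auxiliary variables of its own, subject to linear equations, bounds, complementarity and integrality conditions. Countably many global case distinctions are also allowed. The three systems of [4] and system (6) are separable. Indeed, eliminating their slack variables and $\zeta$ leaves only sign conditions within each group.

The next proof uses a deformed cube in the manner of Klee and Minty [15]. Generic parameters have been used for a different kind of lower bound in [16].

**Theorem 4.3.** *Let $p\ge2k$ and $n\ge2m+k+1$, and let $K$ be a $k$-valid system of width $r$.*

(i) *If $K$ is separable, then $r\ge2^k$.*

(ii) *If $K$ is separable with $\ell<k$ shared variables, then $r\ge2^{k-\ell}$.*

*In particular, for $p\ge2m$ and $n\ge3m+1$, the least width of a separable $m$-valid system is exactly $2^m$.*

**Proof** For $\theta\in\,]0,1[^k$, use variables $\lambda_{i,a}$ with $i\in[k]$ and $a\in\{0,1\}$, and the equations

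$$\lambda_{i,0}+\lambda_{i,1}=\theta_i\Big(1+\sum_{j<i}\lambda_{j,1}\Big),\qquad i\in[k].$$

Let $Z_i^a:=\{(i,1-a)\}$ for $i\le k$, and $Z_i^a:=\emptyset$ for $i>k$. Denote the resulting problem (8) by $P(A(\theta))$. The matrix $A(\theta)$ is affine in $\theta$.

Solving the equations successively shows that, for $b\in\{0,1\}^k$, the set $Q([k],b)$ is a single point. At this point,

$$1+\sum_{i\le k}\lambda_{i,1}=\phi_b(\theta):=\prod_{i\le k}(1+\theta_i)^{b_i}. \tag{12}$$

The $2^k$ polynomials $\phi_b$ are linearly independent. By Lemma 4.2 and (V1), for each $\theta$ there is $Y(\theta)\in K(0,0)$ with $A(\theta)Y(\theta)=0$.

(i) The zero set of a nonzero polynomial has measure zero, and there are countably many cells. Hence, for one cell $\mathcal C\subseteq K(0,0)$, no nonzero polynomial vanishes on $\{\theta\mid Y(\theta)\in\mathcal C\}$. We can therefore choose $\theta^1,\dots,\theta^{2^k}$ such that the matrix $(\phi_b(\theta^\nu))_{\nu,b}$ is nonsingular and all $Y^\nu:=Y(\theta^\nu)$ lie in $\mathcal C$.

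Fix $b\in\{0,1\}^k$ and let $\pi:=([k],b)$. We claim that a single vector $\tau^b\in\mathbb R^r$ satisfies

$$\mathbf 1^T\tau^b=1,\qquad(Y^\nu\tau^b)_\iota\ge0\quad\text{for all }\nu\text{ and all }\iota\in R_\pi. \tag{13}$$

Otherwise, Farkas' lemma gives $\omega_{\iota\nu}\ge0$ such that

$$\mathbf 1^T+\sum_{\iota\in R_\pi}\sum_\nu\omega_{\iota\nu}Y_\iota^\nu=0,$$

where $Y^\nu_\iota$ is row $\iota$ of $Y^\nu$. Put $\omega_\iota:=\sum_\nu\omega_{\iota\nu}$. Each group contains at most one index of $R_\pi$, so we may define a matrix $\bar Y$ group by group as follows.

- If the group contains $\iota\in R_\pi$ with $\omega_\iota>0$, take the convex combination of this group of the matrices $Y^\nu$ with weights $\omega_{\iota\nu}/\omega_\iota$.
- Copy all other rows from $Y^1$.

Then $\bar Y\in\mathcal C$, and $z:=e_0+\sum_{\iota\in R_\pi}\omega_\iota e_\iota$ satisfies $z^T\bar Y=0$. Let $\bar A$ have first row $z^T$ and all other rows zero. The system accepts the origin of $P(\bar A)$. However, a solution of (7) for $\bar A$ would give $0=z^Ty\ge1$. This contradicts (V2) and Lemma 2.1, and proves the claim.

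By (13), $Y^\nu\tau^b$ is a multiplier of $P(A(\theta^\nu))$ fitting $\pi$. Let $\psi$ be the vector defined by $\psi^Ty=y_0+\sum_{i\le k}\lambda_{i,1}$. Lemma 4.2(ii) and (12) give

$$\phi_b(\theta^\nu)=(\psi^TY^\nu)\,\tau^b\qquad\text{for all }\nu\text{ and }b.$$

Thus a nonsingular matrix of order $2^k$ factors through $\mathbb R^r$, and $r\ge2^k$.

(ii) The set

$$\{(\theta,\zeta)\mid\theta\in\,]0,1[^k,\ \ A(\theta)Y=0\text{ for some }Y\in K_\zeta\}$$

is semialgebraic and projects onto $]0,1[^k$, so its dimension is at least $k$. Hence its fiber $\Theta$ over some $\zeta$ has dimension at least $k-\ell$. Consequently, for some $I\subseteq[k]$ with $|I|=k-\ell$, the projection of $\Theta$ onto the coordinates $\theta_I$ has nonempty interior; see [17, Chapter 4] for these properties of dimension.

Fix this $\zeta$, and for $\theta\in\Theta$ choose $Y(\theta)\in K_\zeta$ with $A(\theta)Y(\theta)=0$. For some cell $\mathcal C\subseteq K_\zeta$, no nonzero polynomial in $\theta_I$ vanishes on $\{\theta\in\Theta\mid Y(\theta)\in\mathcal C\}$. The argument in (i), restricted to the $2^{k-\ell}$ vectors $b$ that vanish outside $I$, gives $r\ge2^{k-\ell}$.

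The last assertion follows from (i) and Theorem 3.1. □

## 5 Sufficient Conditions for Error Bounds

We finally show that (6) can be solved by the method of [4]. For $\eta>0$ and $\sigma\in[1,2]$, this method replaces $w\in W$ by the solution of

$$\min_{w'\in W}\ \|F(w)+\nabla F(w)^T(w'-w)\|^2+\eta\|F(w)\|^\sigma\|w'-w\|^2. \tag{14}$$

Let $W^*$ be the solution set of (6). Suppose that, for some $w^*\in W^*$ and $C>0$,

$$\operatorname{dist}(w,W^*)\le C\|F(w)\|\qquad\text{for all }w\in W\text{ near }w^*. \tag{15}$$

Since $\nabla F$ is locally Lipschitzian, [4, Theorem 4.2] then applies with exponent $\gamma=1$. It states that, from any point of $W$ close enough to $w^*$, the iteration either stops at a solution or converges quadratically to one.

Let $x^*$ and $y^{j*}$ be the components of $w^*$. Let $\mathcal A\subseteq\{1,\dots,N\}$ index the constraint functions vanishing at $x^*$. Let $\mathcal A_+\subseteq\mathcal A$ consist of the indices of $h$ and of all $\iota\ge1$ with $y_\iota^{j*}\ne0$ for at least one $j$.

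**Theorem 5.1.** *Suppose that*

(a) *the gradients $\nabla c_\iota(x^*)$ with $\iota\in\mathcal A_+$ span the same subspace as those with $\iota\in\mathcal A$;*

(b) *$(u_i^{1*},v_i^{1*})\ne(0,0)$ for each $i\in\mathcal J^*$;*

(c) *for some $j$, the Hessian $M$ of $c(\cdot)^Ty^{j*}$ at $x^*$ is positive definite on $T:=\{d\mid\nabla c_\iota(x^*)^Td=0,\ \iota\in\mathcal A\}$.*

*Then (15) holds. Hence iteration (14), started in $W$ near $w^*$, stops at or converges quadratically to a solution whose $x$-component is M-stationary and $B_k$-stationary.*

**Proof** Let $w\in W$ be near $w^*$, and put $\varepsilon:=\|F(w)\|$. All terms of $(\lambda^j)^Tz_1$ are nonnegative, so each is at most $\varepsilon$. With the other lines of $F$, this gives $y_\iota^jc_\iota(x)=O(\varepsilon)$ for all $j$ and all $\iota\ge1$. Since also $h(x)=O(\varepsilon)$, we obtain

$$c_\iota(x)=O(\varepsilon)\ \ (\iota\in\mathcal A_+),\qquad y_\iota^j=O(\varepsilon)\ \ (\iota\ge1,\ \iota\notin\mathcal A). \tag{16}$$

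We first show that $\|x-x^*\|=O(\varepsilon)$. If not, there is a sequence $w\to w^*$ with $\rho:=\|x-x^*\|>0$, $\varepsilon=o(\rho)$ and $(x-x^*)/\rho\to d$. By (16) and (a), $d\in T$. For the index $j$ in (c),

$$O(\varepsilon)=\nabla c(x)y^j=\nabla c(x^*)(y^j-y^{j*})+M(x-x^*)+o(\rho).$$

Multiply this by $d^T/\rho$. In the first term on the right, component $0$ of $y^j-y^{j*}$ is zero, the active gradients are orthogonal to $d$, and the inactive components are $O(\varepsilon)$. In the limit we get $d^TMd=0$, which contradicts (c).

Now replace $(x,z_1,z_2,z_3)$ by its value at $w^*$. This changes $w$ by $O(\varepsilon)$ and leaves a residual $O(\varepsilon)$. With these variables fixed, $F_1,\dots,F_r$ are affine in $\zeta$ and the blocks. Let $\Omega$ be the polyhedron in these remaining variables defined by $F_1=\dots=F_r=0$, by $\lambda^j,s^j\ge0$, and, for $i\in\mathcal J^*$, by

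$$u_i^{1*}v_i^1\ge0\ \text{ if }u_i^{1*}\ne0,\qquad v_i^{1*}u_i^1\ge0\ \text{ otherwise}. \tag{17}$$

It contains the corresponding components of $w^*$. Since $u_i^1v_i^1\ge-\varepsilon$, condition (b) shows that $w$ violates (17) by at most $O(\varepsilon)$. Hoffman's bound [18] then gives a point of $\Omega$ at distance $O(\varepsilon)$.

For $w$ close enough to $w^*$, the nonzero components of $u^{1*}$ and $v^{1*}$ keep their signs at this point. So (17) gives $u_i^1v_i^1\ge0$ on $\mathcal J^*$, while $F_1=0$ gives $u_i^1v_i^1=0$ elsewhere. Setting $z_4:=u^1\circ v^1$ produces a point of $W^*$ at distance $O(\varepsilon)$ from $w$. □

**Example 5.1.** Consider problem (10) with $p=2^m$ and $q=0$. By (9), every multiplier at the minimizer has $u_i+v_i=-1$, so the S-system of [4] has no solution with $x=0$.

In (6), let $\lambda^j$ be the unit vector indexed by $b^j$. Then $u^j=-b^j$ and $v^j=b^j-\mathbf 1$, and we obtain a solution satisfying (b). Each column of a covering array contains both symbols. Hence $\mathcal A_+$ contains the indices of all $G_i$ and $H_i$ and of at least one inequality, which gives (a). The Hessian in (c) is the identity. Thus Theorem 5.1 applies to the very problem used for the lower bound, although its active gradients are linearly dependent.

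## 6 Conclusions

For problems with at least $2m+2$ variables and $2^m$ inequality constraints, we have shown that the least width of a $k$-valid system is the covering array number. Smooth equations with box constraints attain it, so the format introduced in [4] loses nothing in width. For separable systems, B-stationarity requires $2^m$ multiplier vectors already for problems of size $O(m)$.

The bounds concern systems that use the data at the candidate point only. They are not running time bounds for general algorithms. We do not know whether, for fixed $k\ge2$, the exact value $\mathrm{CAN}(k,m)$ is already necessary with polynomially many constraints. Theorem 4.2 leaves a factor of at most $3k$.
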